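# Risk-Averse Trust Regions with Average Divergences: Sharp Improvement Bounds and the Cost of Global Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns while operating must control both the variability of its rewards and the damage a policy update can do. Trust Region Volatility Optimization (TRVO) addresses both through an improvement bound for the mean-volatility objective. That bound charges the largest KL divergence over all states, with a coefficient proportional to the horizon.

In this paper, we show that it is enough to charge the squared Hellinger distance, averaged over the states visited by the current policy. For the average KL divergence we determine the best coefficient within a factor of two, and exactly in the limit of small updates, where it grows as the square root of the horizon. These results also strengthen the known risk-neutral bounds. We then prove that maximizing the mean-volatility is NP-hard for every fixed discount factor and positive risk aversion. Accuracy $\zeta$ can be reached by solving $O(\zeta^{-1/2})$ risk-neutral problems, and this exponent is optimal under the Strong Exponential Time Hypothesis.

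## 1 Introduction

In applications of Reinforcement Learning such as trading, results are monitored at every step, so a good policy must keep its individual rewards stable. Bisi et al. (2019) measure this kind of risk by the *reward volatility*, the variance of the reward under the discounted occupancy measure. Their Theorem 5 carries the improvement guarantee of TRPO (Schulman et al. 2015) over to the *mean-volatility* objective, and it is the basis of their TRVO algorithm.

The guarantee has three limitations. It uses the maximum KL divergence over states, whereas implementations control an average. Its coefficient is proportional to the effective horizon $h=\gamma/(1-\gamma)$. It also says nothing about global optimality. For the risk-neutral objective, Vaswani et al. (2022) and Gurucharan et al. (2027) have replaced the maximum with an average. Their coefficients remain of order at least $h$, and their penalties can be infinite when the two policies have different supports.

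The main contribution of this paper is a stronger improvement theorem (Theorem 3), with matching lower bounds (Theorem 4). The theorem bounds the surrogate error linearly in the *average squared Hellinger distance*, which is always finite and never exceeds the KL divergence in either direction. Its KL version dominates the bound of Gurucharan et al. for every pair of policies, and it certifies a one-step gain larger by a factor of order $\sqrt h$.

The second contribution settles the cost of passing from monotonic improvement to global optimality (Theorem 7).

Section 2 fixes the notation. Section 3 presents the bounds and their tightness, and Section 4 turns them into a safe update. Global optimization is studied in Section 5, and earlier work is discussed in Section 6. All proofs are in Appendix A.

## 2 Preliminaries

We consider a Markov Decision Process (MDP) $\langle\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma,\mu\rangle$ with standard Borel state and action spaces, $|\mathcal R|\le R_{\max}$ and $\gamma\in(0,1)$. Distributions are identified with their densities with respect to a common dominating measure. A stationary policy $\pi$ has state occupancy $d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\pi(s_t\in\cdot)$. For a risk aversion $\lambda\ge0$, its normalized return, volatility and mean-volatility are

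$$J_\pi=\mathbb E_{d_\pi,\pi}[\mathcal R],\qquad \nu^2_\pi=\mathbb E_{d_\pi,\pi}[(\mathcal R-J_\pi)^2],\qquad \eta_\pi=J_\pi-\lambda\nu_\pi^2 .$$

For $y\in\mathbb R$, let $r_y=\mathcal R-\lambda(\mathcal R-y)^2$. Expanding the square gives the known identity (Xia and Ma 2023; see also Zhang, Liu, and Whiteson 2021)

$$\eta_\pi(y):=\mathbb E_{d_\pi,\pi}[r_y]=\eta_\pi-\lambda(J_\pi-y)^2. \tag{1}$$

### 2.1 The surrogate and its error

Fix a current policy $\pi$ and a candidate $\tilde\pi$, and write $d=d_\pi$ and $\tilde d=d_{\tilde\pi}$. The mean-volatility advantage $A$ is the ordinary advantage function of $\pi$ for the reward $r_{J_\pi}$. The TRVO surrogate is

$$L_\pi(\tilde\pi)=\eta_\pi+\mathbb E_d[f],\qquad f(s)=\mathbb E_{a\sim\tilde\pi(\cdot|s)}[A(s,a)].$$

The performance difference lemma (Kakade and Langford 2002), applied to the fixed reward $r_{J_\pi}$, states that $\eta_{\tilde\pi}(J_\pi)-\eta_\pi=\mathbb E_{\tilde d}[f]$. By (1), this is the decomposition of Bisi et al.:

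$$\eta_{\tilde\pi}=L_\pi(\tilde\pi)+\lambda(J_{\tilde\pi}-J_\pi)^2+\mathcal E,\qquad \mathcal E:=\mathbb E_{\tilde d}[f]-\mathbb E_d[f]. \tag{2}$$

Every bound on $|\mathcal E|$ is therefore an improvement guarantee. We use four scales:

$$\epsilon=\sup_s|f(s)|,\qquad \omega=\tfrac12\sup_{s,a,a'}|A(s,a)-A(s,a')|,$$

$$A_{\max}=\sup_{s,a}|A(s,a)|,\qquad B=\sup r_{J_\pi}-\inf r_{J_\pi}.$$

Both $\epsilon$ and $\omega$ are at most $A_{\max}$.

### 2.2 Divergences

Let $\mathrm{KL}(s)=D_{KL}(\pi(\cdot|s)\,\|\,\tilde\pi(\cdot|s))$, let $\mathrm{TV}(s)$ be the total variation distance between the same two distributions, and let

$$H^2(s)=\int\big(\sqrt{\pi(a|s)}-\sqrt{\tilde\pi(a|s)}\big)^2\,da .$$

The standard inequalities $\mathrm{TV}^2\le \mathrm{KL}/2$ and $\mathrm{TV}^2\le H^2\le\min\{\mathrm{KL},2\,\mathrm{TV}\}$ hold. The average divergences are

$$\bar K=\mathbb E_d[\mathrm{KL}(s)],\qquad \bar H=\mathbb E_d[H^2(s)].$$

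Since $f=\int(\tilde\pi-\pi)A\,da$, we have $|f|\le2\omega\,\mathrm{TV}$. Hence $\epsilon\le2\omega$ and

$$f(s)^2\le2\omega^2\,\mathrm{KL}(s),\qquad f(s)^2\le4\omega^2H^2(s). \tag{3}$$

In this notation, the guarantee used by TRVO is

$$\eta_{\tilde\pi}\ge L_\pi(\tilde\pi)-2hA_{\max}\sup_s\mathrm{KL}(s). \tag{4}$$

Theorem 5 of Bisi et al. (2019) is printed with $\epsilon$ in place of $A_{\max}$, while their algorithm uses $A_{\max}$. Section 3.1 shows that only the latter version is valid.

## 3 Average-Divergence Improvement Bounds

In this section, we bound the surrogate error by divergences measured only at the states the current policy visits. The first step is to control the shift of the occupancy measure. We use the triangular discrimination $\Delta(p,q)=\int (p-q)^2/(p+q)$.

**Lemma 1 (Occupancy Shift).** *For any two policies, $\Delta(d,\tilde d)\le4h\bar H$ and $D_{KL}(d\,\|\,\tilde d)\le h\bar K$.*

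The KL inequality is known and is included for completeness. The second step is to bound what is lost when a product of importance weights is linearized.

**Lemma 2 (Linearization Remainder).** *Suppose that the density ratio $\tilde\pi/\pi$ exists and is bounded. Let $\rho_j=\tilde\pi(a_j|s_j)/\pi(a_j|s_j)$ and*

$$N_t=\prod_{j=0}^t\rho_j-1-\sum_{j=0}^t(\rho_j-1).$$

*For every function $G$ of the trajectory with values in an interval of length $B$,*

$$|\mathbb E_\pi[N_tG]|\le5B\sum_{j=0}^t\mathbb E_\pi[H^2(s_j)].$$

These lemmas lead to the main result.

**Theorem 3 (Average-Divergence Improvement).** *Let $\lambda\ge0$, and let $\pi$ and $\tilde\pi$ be any two policies.*

*(a) The surrogate error satisfies*

$$|\mathcal E|\le\min\Big\{4h\epsilon+4\omega\sqrt{2h},\ \frac{5B}{1-\gamma}\Big\}\,\bar H .$$

*(b) If $\bar K<\infty$, then $|\mathcal E|\le(h\epsilon+2\omega\sqrt h)\,\bar K$. In particular,*

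$$\eta_{\tilde\pi}\ge L_\pi(\tilde\pi)+\lambda(J_{\tilde\pi}-J_\pi)^2-\big(h\epsilon+2\omega\sqrt h\big)\bar K .$$

*(c) If $\bar K<\infty$, then for every positive $c\ge\epsilon$,*

$$\eta_{\tilde\pi}\ge\eta_\pi+\lambda(J_{\tilde\pi}-J_\pi)^2+c\,\mathbb E_d\Big[\log\Big(1+\frac fc\Big)\Big]-ch\bar K .$$

Part (a) stays finite for greedy and deterministic updates. Since $H^2$ is symmetric, it also holds with the average of $D_{KL}(\tilde\pi\|\pi)$ in place of $\bar H$.

In part (b), the horizon multiplies only $\epsilon$, which vanishes with the size of the update. For example, if $\sup_s\mathrm{TV}(s)\le h^{-1/2}$, the coefficient is at most $4\omega\sqrt h$, against $2hA_{\max}$ in (4).

Part (c) allows a direct comparison with Lemma 1 of Gurucharan et al. (2027). For strictly positive policies, that lemma applied to the reward $r_{J_\pi}$ gives

$$\eta_{\tilde\pi}-\eta_\pi\ge\mathbb E_{d,\pi}\Big[(A+A_{\max})\log\frac{\tilde\pi}{\pi}\Big]-hA_{\max}\bar K . \tag{5}$$

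This implies a penalty of $(h+2)A_{\max}\bar K$ on $L_\pi$, so it improves (4) when $\gamma\ge2/3$. Corollary 5 below shows that the single choice $c=A_{\max}$ in part (c) already dominates (5).

### 3.1 Tightness

Both terms of the coefficient in part (b) are necessary.

**Theorem 4 (Optimal Coefficients).** *Fix $\gamma\in(0,1)$, $\lambda\ge0$ and $0<\epsilon_0\le2\omega_0$. Let $C_K$ be the least constant such that $\eta_{\tilde\pi}\ge L_\pi(\tilde\pi)-C_K\bar K$ for all MDPs and policy pairs with $\epsilon\le\epsilon_0$ and $\omega\le\omega_0$. Define $C_H$ in the same way with $\bar H$. Then*

$$\max\{h\epsilon_0,\ 2\omega_0\sqrt h\}\le C_K\le h\epsilon_0+2\omega_0\sqrt h,$$

$$\max\{h\epsilon_0,\ 4\omega_0\sqrt h\}\le C_H\le4h\epsilon_0+4\omega_0\sqrt{2h}.$$

*Moreover, any coefficient of $\bar H$ that depends only on $B$ and $\gamma$ is at least $\gamma B/(1-\gamma)$.*

Thus $C_K$ is determined within a factor of $2$ and $C_H$ within a factor of $6$. For every $\gamma$, the constant $C_K$ tends to exactly $2\omega_0\sqrt h$ as $\epsilon_0\to0$. For fixed $\epsilon_0$ and $\omega_0$, it is asymptotic to $h\epsilon_0$ as $\gamma\to1$.

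The two terms describe different risks. The first arises when the update reaches states that the current policy never visits. The second arises from many small changes that accumulate like a random walk.

In the example behind the second term, an update of size $u$ has $\eta_{\tilde\pi}-L_\pi(\tilde\pi)=-\Theta(u^2)$, while $\epsilon\sup_s\mathrm{KL}(s)=O(u^3)$. Hence (4) becomes false, for every $\gamma$ and $\lambda$, if $A_{\max}$ is replaced by $\epsilon$. Theorem 3(b) supplies the term that this replacement misses.

## 4 Volatility Optimization with Average Trust Regions

Theorem 3 gives a safe update for any parametric policy class. Both the surrogate and the divergence are averages over states visited by the current policy.

> **Algorithm 1: Hellinger TRVO**
>
> **Input:** initial parameter $\theta_0$.
>
> For $k=0,1,\dots$, with $\pi=\pi_{\theta_k}$:
>
> 1. Evaluate $J_\pi$ and the advantage $A$.
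> 2. Set $C=\min\{(4h+4\sqrt{2h})A_{\max},\ 5B/(1-\gamma)\}$, or any upper bound on this value.
> 3. Choose any $\theta_{k+1}$ such that $\tilde\pi=\pi_{\theta_{k+1}}$ satisfies $\mathbb E_d[f(s)-C\,H^2(s)]\ge0$.

Step 3 is feasible, since $\theta_k$ itself gives the value zero. With exact evaluation, (2) and Theorem 3(a) show that $\eta$ increases by at least the expectation in Step 3. The inner problem does not have to be solved to optimality.

The KL bounds can be used in the same way, and they certify more progress than (5).

**Corollary 5 (Certified Gain).** *Let $\pi$ be strictly positive with $A_{\max}>0$, and let $V=\mathbb E_{d,\pi}[A^2]$.*

*(i) For every strictly positive $\tilde\pi$ with $\bar K<\infty$, the gain certified by Theorem 3(c) with $c=A_{\max}$ is at least the right-hand side of (5).*

*(ii) The right-hand side of (5) never exceeds $(1-\gamma)V/A_{\max}$.*

*(iii) If $\gamma\ge1/2$, then for $\tilde\pi=\pi\cdot\big(1+A/(5\sqrt h\,A_{\max})\big)$, Theorem 3(b) certifies a gain of at least $V/(9\sqrt h\,A_{\max})$.*

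Whenever $V>0$, the gain in (iii) is at least $1/(9\sqrt{1-\gamma})$ times the ceiling in (ii). This comparison holds in every MDP.

## 5 Global Volatility Optimization

We now ask what it costs to reach $\eta^*=\max_\pi\eta_\pi$ in a finite MDP with known rational data. The upper bound is a grid search over $y$ in (1), in the manner of Vavasis (1992).

**Proposition 6.** *Let $\lambda,\zeta>0$. Divide $[-R_{\max},R_{\max}]$ into $\lceil R_{\max}\sqrt{\lambda/\zeta}\,\rceil$ equal intervals. For each midpoint $y$, let $\pi_y$ be a risk-neutral optimal policy for the reward $r_y$. Then $\max_y\eta_{\pi_y}\ge\eta^*-\zeta$.*

Each $\pi_y$ can be computed in polynomial time. Accepting it only when it improves $\eta$ gives a method that is both monotonic and globally $\zeta$-optimal.

In the risk-neutral case, the cost depends only logarithmically on $1/\zeta$. The next theorem shows that, under standard assumptions, no such rate is possible here. The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001) implies that, for every $\beta>0$, satisfiability of CNF formulas with $n$ variables and $m$ clauses cannot be decided in time $2^{(1-\beta)n}\mathrm{poly}(n,m)$.

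**Theorem 7 (Hardness of Mean-Volatility Optimization).** *Fix a rational $\lambda>0$. The following statements hold for MDPs with rewards in $\{-1/\lambda,0,1/\lambda\}$.*

*(a) For every fixed rational $\gamma\in(0,1)$, deciding whether $\eta^*$ is at least a given rational number is NP-complete.*

*(b) Assume SETH and let $\beta\in(0,1/2)$. No algorithm approximates $\eta^*$ within $\zeta$, or finds a $\zeta$-optimal policy, in time $\mathrm{poly}\big(\ell,\frac1{1-\gamma}\big)\,\zeta^{-1/2+\beta}$, where $\ell$ is the input length.*

The exponent $1/2$ in Proposition 6 is therefore optimal under SETH.

The proof builds an MDP with $O(n)$ states whose deterministic policies perform $n$ bisections of $[0,1]$. All these policies are equally good, but their means are distinct. With one copy for each literal of each clause, the volatility penalizes any disagreement among the assignments chosen for different clauses.

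## 6 Related Works

This paper draws on two lines of research: improvement bounds and the optimization of per-step variance.

Improvement bounds go back to Kakade and Langford (2002) and Schulman et al. (2015). Achiam et al. (2017) use the average total variation, which leads to a penalty of order $\sqrt{\bar K}$. For finite horizons, Li et al. (2025) save a square root of the horizon by applying Pinsker's inequality after the KL chain rule. Their bounds retain a worst-case per-step divergence.

Penalties linear in an average KL divergence appear in Li, Clavette, and He (2022), Vaswani et al. (2022) and Gurucharan et al. (2027). The last is the closest to Theorem 3(b,c). It combines the inequality $x\ge1+\log x$ with the KL part of Lemma 1, as we do. We apply this argument to the state function $f$ instead of $A$ and optimize the shift $c$. The second step resembles the Bernstein-type transportation inequalities of Talebi and Maillard (2018).

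For rewards in $[0,1]$, Vaswani et al. obtain the coefficient $1/(1-\gamma)$ for $D_{KL}(\pi\|\tilde\pi)$ with a logarithmic surrogate. That bound can be better than Theorem 3(b,c) when $B<A_{\max}$, and Theorem 3(a) attains the same order with the smaller divergence $\bar H$. For $D_{KL}(\tilde\pi\|\pi)$ their coefficient is $2\gamma|\mathcal A|/(1-\gamma)^3$, whereas Theorem 3(a) gives $5/(1-\gamma)$.

Trivedi et al. (2026) use Hellinger penalties together with a surrogate based on square roots of importance weights. We are not aware of an earlier bound on $\mathcal E$ that is linear in $\bar H$. Up to its constant, the first part of Lemma 1 follows from the Hellinger chain rule of Jayram (2009) and Foster et al. (2024); we give a short direct proof. Pairing triangular discrimination with the Cauchy–Schwarz inequality follows Foster and Krishnamurthy (2021).

Per-step variance penalties were studied by Filar, Kallenberg, and Lee (1989). Zhang, Liu, and Whiteson (2021) optimize them by alternating between the policy and a scalar variable. Xia and Ma (2023) give an exact global algorithm for the average-reward problem, with a worst-case iteration bound exponential in the number of states. Brázdil et al. (2013) show that the related hybrid-variance problem is in NP and can be approximated.

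The hardness results of Mannor and Tsitsiklis (2011) concern the variance of the *return*. Those of Pardalos and Vavasis (1991) concern quadratic programs with one negative eigenvalue over *arbitrary* polytopes. Neither applies directly to the mean-volatility. Our bisection gadget is related in spirit to the dyadic approximation of $x^2$ by Yarotsky (2017).

## 7 Conclusions

Safe mean-volatility updates require only an average Hellinger penalty. With an average KL penalty, the optimal coefficient for small updates is exactly $2\omega\sqrt{\gamma/(1-\gamma)}$. Locally, then, the mean-volatility has the same guarantees as the expected return. Globally it is NP-hard to optimize, and under SETH the best exponent of $1/\zeta$ is $1/2$. All our guarantees assume exact evaluation. Finite-sample versions and an empirical study of Algorithm 1 are left for future work.

## A Proofs

### A.1 Occupancy shift

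**Proof of Lemma 1.** Let
$$\varphi(x,y)=\frac{(x-y)^2}{x+y}=x+y-\frac{4xy}{x+y},$$
with the convention $0/0=0$. Fix a state $s$ and write $p=d(s)$, $q=\tilde d(s)$, $u=\pi(a|s)$ and $v=\tilde\pi(a|s)$. For $p,q>0$, direct expansion gives
$$\frac{qu+pv}{(p+q)^2}-\frac{uv}{pu+qv}=\frac{pq\,(u-v)^2}{(p+q)^2(pu+qv)} .$$
The first term integrates over $a$ to $1/(p+q)$. Therefore
$$\int\varphi(pu,qv)\,da-\varphi(p,q)=\frac{4p^2q^2}{(p+q)^2}\int\frac{(u-v)^2}{pu+qv}\,da .$$

By Cauchy–Schwarz, $(\sqrt u+\sqrt v)^2\le(pu+qv)(p+q)/(pq)$. The right-hand side is thus at most
$$\frac{4pq}{p+q}H^2(s)\le4pH^2(s).$$
If $pq=0$, the left-hand side is zero. Integrating over states, we obtain for the state-action occupancies
$$\Delta(d\pi,\tilde d\tilde\pi)\le\Delta(d,\tilde d)+4\bar H .$$

We have $d=(1-\gamma)\mu+\gamma\,(d\pi)\mathcal P$, and likewise for $\tilde d$. As a Csiszár divergence, $\Delta$ is jointly convex and satisfies data processing. Hence
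$$\Delta(d,\tilde d)\le\gamma\,\Delta(d\pi,\tilde d\tilde\pi)\le\gamma\,\Delta(d,\tilde d)+4\gamma\bar H .$$
Since $\Delta\le2$, we can rearrange to get the first claim.

For the second claim, let $p_t$ and $\tilde p_t$ be the laws of $s_t$ under the two policies, and let $k_j=\mathbb E_\pi[\mathrm{KL}(s_j)]$. The chain rule and data processing give $D_{KL}(p_t\|\tilde p_t)\le\sum_{j<t}k_j$. By joint convexity,
$$D_{KL}(d\|\tilde d)\le(1-\gamma)\sum_t\gamma^t\sum_{j<t}k_j=\sum_j\gamma^{j+1}k_j=h\bar K .\qquad\blacksquare$$

### A.2 Linearization remainder

**Proof of Lemma 2.** Let $z_j=\sqrt{\rho_j}-1$, $S=\sum_{j\le t}z_j$ and $Z=\sum_{j\le t}z_j^2$, and write $x_+=\max\{x,0\}$. Then
$$N_t=\prod_{j\le t}(1+z_j)^2-1-2S-Z .$$
We first show that, on every trajectory,
$$N_t\ge-4Z-S_+^2. \tag{6}$$

If $Z\ge2/3$, drop the product and use $2S\le1+S_+^2$. This gives $N_t\ge-2-Z-S_+^2\ge-4Z-S_+^2$.

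If $Z<2/3$, then every $z_j>-5/6$. The function $\psi(z)=\log(1+z)-z+\frac32z^2$ has derivative $z(2+3z)/(1+z)$. Its minimum on $[-5/6,\infty)$ is therefore attained at $-5/6$ or at $0$. Since $\psi(0)=0$ and $\psi(-5/6)=15/8-\log6>0$, it is nonnegative there. Using $e^x\ge1+x$,
$$\prod_j(1+z_j)^2\ge1+2\sum_j\log(1+z_j)\ge1+2S-3Z .$$
So $N_t\ge-4Z$, and (6) holds in both cases.

Given the history up to $s_j$, the variable $z_j$ has second moment $H^2(s_j)$ and mean $m_j=-H^2(s_j)/2\le0$. Thus $S\le\sum_j(z_j-m_j)$, a sum of martingale differences. By their orthogonality,
$$\mathbb E_\pi[S_+^2]\le\sum_j\mathbb E_\pi[(z_j-m_j)^2]\le\mathbb E_\pi[Z]=\sum_{j\le t}\mathbb E_\pi[H^2(s_j)] .$$

Since $\mathbb E_\pi[N_t]=0$, inequality (6) gives
$$\mathbb E_\pi[(N_t)_+]=\mathbb E_\pi[(-N_t)_+]\le5\,\mathbb E_\pi[Z].$$
For the same reason, we may shift $G$ into $[0,B]$. Then $|\mathbb E_\pi[N_tG]|\le B\,\mathbb E_\pi[(N_t)_+]$. $\blacksquare$

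### A.3 Improvement bounds

**Proof of Theorem 3.**

*Part (a), first coefficient.* Let $X=\int|\tilde d-d|\,|f|\ge|\mathcal E|$ and $\Delta=\Delta(d,\tilde d)$. By Cauchy–Schwarz,
$$X^2\le\Delta\int(d+\tilde d)f^2=\Delta\Big(2\,\mathbb E_d[f^2]+\int(\tilde d-d)f^2\Big)\le2\Delta\,\mathbb E_d[f^2]+\epsilon\Delta X .$$
Hence $X\le\epsilon\Delta+\sqrt{2\Delta\,\mathbb E_d[f^2]}$. Lemma 1 and (3) now give $X\le(4h\epsilon+4\omega\sqrt{2h})\bar H$.

*Part (a), second coefficient.* Hold the reward $r=r_{J_\pi}$ fixed, and let $Q$ be the action-value function of $\pi$ for $r$. Then $f=\int(\tilde\pi-\pi)Q\,da$ and
$$\mathcal E=\mathbb E_{\tilde d,\tilde\pi}[r]-\mathbb E_{d,\pi}[r]-\mathbb E_d[f].$$
The argument below applies to any fixed reward with range at most $B$.

Suppose first that $\tilde\pi/\pi$ exists and is bounded. Importance sampling gives
$$\mathbb E_{\tilde d,\tilde\pi}[r]=(1-\gamma)\sum_t\gamma^t\,\mathbb E_\pi\Big[r(s_t,a_t)\prod_{j\le t}\rho_j\Big].$$
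Expanding $Q$ as a discounted sum of rewards gives
$$\mathbb E_d[f]=(1-\gamma)\sum_j\gamma^j\,\mathbb E_\pi[(\rho_j-1)Q(s_j,a_j)]=(1-\gamma)\sum_t\gamma^t\,\mathbb E_\pi\Big[r(s_t,a_t)\sum_{j\le t}(\rho_j-1)\Big].$$
Consequently $\mathcal E=(1-\gamma)\sum_t\gamma^t\,\mathbb E_\pi[N_t\,r(s_t,a_t)]$. By Lemma 2,
$$|\mathcal E|\le5B\sum_j\gamma^j\,\mathbb E_\pi[H^2(s_j)]=\frac{5B}{1-\gamma}\bar H .$$

In general, apply this bound with the same $r$ to the pair $(\pi_\tau,\tilde\pi)$, where $\pi_\tau=(1-\tau)\pi+\tau\tilde\pi$. The ratio $\tilde\pi/\pi_\tau$ is at most $1/\tau$. By convexity, the squared Hellinger distance between $\pi_\tau$ and $\tilde\pi$ at $s$ is at most $H^2(s)\le2$. As $\tau\to0$, the action-value function of $\pi_\tau$ converges uniformly to $Q$, and $d_{\pi_\tau}\to d$ in total variation. The bound therefore passes to the limit.

*Part (c).* Let $|g|\le\epsilon\le c$. Integrate the inequality $\log x\le x-1$, at $x=(1+g/c)\,\tilde d/d$, against $d$. Since $1+g/c\ge0$, this gives
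$$\mathbb E_d[\log(1+g/c)]-D_{KL}(d\|\tilde d)\le\mathbb E_{\tilde d}[g]/c .$$
By Lemma 1,
$$\mathbb E_{\tilde d}[g]\ge c\,\mathbb E_d[\log(1+g/c)]-ch\bar K. \tag{7}$$
Take $g=f$ and use (2).

*Part (b).* If $\omega=0$, then $f=0$ and there is nothing to prove. Otherwise, note that for $|x|<1$,
$$x-\log(1+x)=\int_0^x\frac{t}{1+t}\,dt\le\frac{x^2}{2(1-|x|)} .$$
Apply (7) to $g=f$ and to $g=-f$, with $c>\epsilon$. Together with (3), this gives
$$|\mathcal E|\le ch\bar K+\frac{\mathbb E_d[f^2]}{2(c-\epsilon)}\le\Big(ch+\frac{\omega^2}{c-\epsilon}\Big)\bar K .$$
The choice $c=\epsilon+\omega/\sqrt h$ proves the claim. $\blacksquare$

### A.4 Optimal coefficients

**Proof of Theorem 4.** The upper bounds follow from Theorem 3 and (2). The lower bounds come from two examples.

*An unvisited state.* From the initial state, actions $0$ and $1$ lead to absorbing states $g$ and $b$, respectively. All rewards are zero except $\mathcal R(b,1)=x$, where $x<0$ solves $x-\lambda x^2=-\epsilon_0$. The policy $\pi$ always plays $0$. The policy $\tilde\pi$ plays $1$ with probability $p$ at the initial state, always at $b$, and never at $g$.

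Here $J_\pi=0$, and $A$ vanishes except for $A(b,1)=-\epsilon_0$. So $\epsilon=B=\epsilon_0$ and $\omega=\epsilon_0/2\le\omega_0$. Since $d(b)=0$ and $\tilde d(b)=\gamma p$, identity (2) gives
$$\eta_{\tilde\pi}-L_\pi(\tilde\pi)=-\gamma p\epsilon_0+O(p^2).$$
The divergences are $\bar K=-(1-\gamma)\log(1-p)$ and $\bar H=(1-\gamma)(2-2\sqrt{1-p})$. Both equal $(1-\gamma)p+O(p^2)$. Letting $p\to0$ gives $C_K,C_H\ge h\epsilon_0$. Since $B=\epsilon_0$ is arbitrary, this also proves the last claim of the theorem.

*A multiplicative random walk.* The actions are $\pm1$. The states are the action strings $(a_0,\dots,a_{t-1})$ of length $0\le t\le N$, followed by an absorbing state, and the process starts at the empty string. The reward is $\omega_0a$ at depths $1,\dots,N$ and zero elsewhere.

Let $\pi$ be uniform. Then $J_\pi=0$, and $\mathcal R^2$ depends only on the depth. Hence $A=\mathcal R$ for every $\lambda$, and $\omega=\omega_0$.

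Set $\vartheta=h^{-1/2}$, $Y_1=a_0$ and $Y_{t+1}=Y_t(1-\vartheta a_t)$. Since $1+\vartheta^2=1/\gamma$, we have $\mathbb E_\pi[Y_t]=0$ and $\mathbb E_\pi[Y_t^2]=\gamma^{1-t}$. For small $u>0$, define
$$\tilde\pi(a|s_0)=\frac{1+ua}2,\qquad \tilde\pi(a|s_t)=\frac{1-u\vartheta Y_ta}{2}\quad(1\le t\le N),$$
and let $\tilde\pi=\pi$ at the absorbing state.

Fix $N$ and let $u\to0$. We have $f(s_t)=-u\vartheta\omega_0Y_t$, so $\epsilon=O(u)$ is eventually below $\epsilon_0$. By induction on $t$, the occupancy ratio is $\tilde d(s_t)/d(s_t)=1+uY_t+O(u^2)$. Therefore
$$\mathcal E=-(1-\gamma)\,\gamma N\vartheta\omega_0\,u^2+O(u^3).$$
Moreover $J_{\tilde\pi}=\mathbb E_{\tilde d}[f]=\mathcal E$, so the quadratic term in (2) is $O(u^4)$.

Between the uniform distribution and $(1+xa)/2$, the KL divergence is $x^2/2+O(x^4)$ and the squared Hellinger distance is $x^2/4+O(x^4)$. Hence
$$\bar K=\tfrac12(1-\gamma)(1+\gamma N\vartheta^2)u^2+O(u^4),\qquad \bar H=\tfrac12\bar K+O(u^4).$$
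It follows that $C_K\ge2\gamma N\vartheta\omega_0/(1+\gamma N\vartheta^2)$, and that $C_H$ is at least twice this quantity. As $N\to\infty$, the quantity tends to $2\omega_0\sqrt h$. $\blacksquare$

### A.5 Certified gain

**Proof of Corollary 5.** Write $\rho=\tilde\pi/\pi$.

(i) At each state, $\pi'=\pi\cdot(1+A/A_{\max})$ is a probability density. By Jensen's inequality,
$$\mathbb E_\pi[(A+A_{\max})\log\rho]=A_{\max}\,\mathbb E_{\pi'}[\log\rho]\le A_{\max}\log\mathbb E_{\pi'}[\rho]=A_{\max}\log(1+f/A_{\max}).$$
Averaging over $d$ proves the claim.

(ii) Let $k=A_{\max}/(1-\gamma)$ and $\pi''=\pi\cdot(1+A/k)$. The right-hand side of (5) equals $k\,\mathbb E_d\mathbb E_{\pi''}[\log\rho]$. By Gibbs' inequality, this is at most
$$k\,\mathbb E_d\mathbb E_{\pi''}[\log(1+A/k)]\le\mathbb E_d\mathbb E_{\pi''}[A]=V/k .$$

(iii) Let $t=1/(5\sqrt h)\le1/5$. Then $f=t\,\mathbb E_\pi[A^2]/A_{\max}$, so $\epsilon\le tA_{\max}$ and $\mathbb E_d[f]=tV/A_{\max}$. Since $\mathbb E_\pi[A]=0$ and $x-\log(1+x)\le x^2$ for $|x|\le1/2$, we have $\bar K\le t^2V/A_{\max}^2$. The gain certified by Theorem 3(b) is therefore at least
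$$\frac{tV}{A_{\max}}\big(1-ht^2-2t\sqrt h\big)=\frac{14\,V}{125\sqrt h\,A_{\max}}\ge\frac{V}{9\sqrt h\,A_{\max}} .\qquad\blacksquare$$

### A.6 Global optimization

**Proof of Proposition 6.** Let $\pi^*$ be optimal, and let $y$ be the midpoint nearest to $J_{\pi^*}$. Then $\lambda(J_{\pi^*}-y)^2\le\zeta$. By (1),
$$\eta_{\pi_y}\ge\eta_{\pi_y}(y)\ge\eta_{\pi^*}(y)\ge\eta^*-\zeta.\qquad\blacksquare$$

**Proof of Theorem 7.** By (1), $\eta^*=\max_y\max_\pi\eta_\pi(y)$. For a maximizing $y$, every risk-neutral optimal policy for $r_y$ is optimal for $\eta$. In particular, some deterministic stationary policy is optimal. Such a policy can be evaluated exactly in polynomial time, so the decision problem is in NP.

The mean-volatility of $\mathcal R/\lambda$ with parameter $\lambda$ equals $1/\lambda$ times that of $\mathcal R$ with parameter $1$. We may therefore assume $\lambda=1$.

*Step 1: the bisection gadget.* The gadget has nodes $D_0,\dots,D_n$ and $M_0,\dots,M_{n+1}$, where the index is the level. For $i\ge1$:

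- At $D_i$, action $0$ leads to $D_{i-1}$ and action $1$ leads to $M_{i-1}$.
- From $M_i$, the process moves to $D_{i-1}$ or $M_{i-1}$ with probability $1/2$ each.

Assign costs $c(M_0)=1$ and $c(D_i)=4^{-i}$ for $i\ge1$. All other costs are zero.

A deterministic policy is a string $b\in\{0,1\}^n$, where $b_i$ is the action at $D_i$. Under $b$, let $x(v)$ be the probability of reaching $M_0$ from $v$, and let $k(v)$ be the expected total cost from $v$, including $c(v)$. Put $\kappa_i=\sum_{j=1}^i4^{-j}$. We claim that $|x(D_i)-x(M_i)|=2^{-i}$ for $i\le n$, and that
$$k(v)=x(v)^2+\kappa_i\quad\text{for every node $v$ of level $i$.} \tag{8}$$

At level $0$, both claims hold because $x(D_0)=0$ and $x(M_0)=1$. For the inductive step, write $x'=x(D_{i-1})$ and $x''=x(M_{i-1})$. Then $x(D_i)\in\{x',x''\}$ and $x(M_i)=(x'+x'')/2$, which gives the claim on the distance. At $D_i$, identity (8) follows from $c(D_i)=4^{-i}$. At $M_i$, it follows from
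$$\frac{x'^2+x''^2}{2}=\Big(\frac{x'+x''}{2}\Big)^2+4^{-i}.$$

The bit $b_i$ selects one half of the interval with endpoints $x'$ and $x''$. Hence the map $b\mapsto x_b:=x(M_{n+1})$ is a bijection onto the midpoints of the $2^n$ dyadic intervals of length $2^{-n}$ in $[0,1]$. In particular,
$$|x_b-x_{b'}|\ge2^{-n}\quad\text{whenever }b\ne b'. \tag{9}$$

*Step 2: the formula.* Take a CNF formula with $n$ variables and $m$ nonempty clauses. At time $0$, the process is at a uniformly random clause node, of cost zero. The action there selects a literal of that clause and leads to node $M_{n+1}$ of a gadget private to this occurrence of the literal. If the literal involves variable $i$, both actions at $D_i$ in that gadget act as the value that satisfies the literal.

A node of level $i$ can be visited only at time $n+2-i$. From $M_0$ the process moves to a state of reward $1$, and from $D_0$ to a state of reward $0$. These states are visited at time $n+3$ and lead to an absorbing state of reward $0$.

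A deterministic policy thus selects, for each clause $j$, an assignment $b^j$ that satisfies clause $j$. Every such tuple of assignments can be selected.

*Step 3: costs as volatility.* Let $w=(1-\gamma)\gamma^{n+3}$. Replace each gadget node $v$, visited at time $t$, by three states $(v,\chi)$ with $\chi\in\{-1,0,1\}$ and reward $\chi$. On entering $v$, the value $\chi$ is drawn independently, with
$$\Pr(\chi=1)=\Pr(\chi=-1)=\frac{w^2c(v)}{2(1-\gamma)\gamma^t}\le\frac12 .$$
The resulting MDP has a description of polynomial length.

For every $y$, the reward $r_y$ does not depend on the action, and $\chi$ does not affect the transitions. So some optimal deterministic policy for $r_y$ ignores $\chi$. By the first paragraph of the proof, the same is true for $\eta$.

For such a policy, let $\bar x=\frac1m\sum_jx_{b^j}$. By (8),
$$J_\pi=w\bar x,\qquad \mathbb E_{d_\pi,\pi}[\mathcal R^2]=w\bar x+w^2\Big(\frac1m\sum_jx_{b^j}^2+\kappa_{n+1}\Big).$$
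Since $\eta_\pi=J_\pi-\mathbb E_{d_\pi,\pi}[\mathcal R^2]+J_\pi^2$, we obtain
$$\eta_\pi=-w^2\kappa_{n+1}-\frac{w^2}{m}\sum_j(x_{b^j}-\bar x)^2 .$$

*Step 4: the gap.* If the formula is satisfiable, all the $b^j$ can be chosen equal, so $\eta^*=-w^2\kappa_{n+1}$. Otherwise, two of them differ under every such policy. By (9), the last sum is then at least $4^{-n}/2$, so
$$\eta^*\le-w^2\kappa_{n+1}-\Gamma,\qquad \Gamma=\frac{w^24^{-n}}{2m}.$$
This proves (a).

For (b), take $\gamma=1-1/(n+4)$, so that $w\ge1/(e(n+4))$, and set $\zeta=\Gamma/5$. Any estimate of $\eta^*$ within $2\zeta$ decides satisfiability. A $\zeta$-optimal policy also yields such an estimate: round its probabilities to $\mathrm{poly}(n,m)$ bits, which changes $\eta$ by at most $\zeta$, and evaluate it.

Since $1/\zeta\le4^n\,\mathrm{poly}(n,m)$, an algorithm with the stated running time would decide satisfiability in time $2^{(1-2\beta)n}\mathrm{poly}(n,m)$. This contradicts SETH. $\blacksquare$
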